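# Trial Complexity of Influence in Social Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The article asks how many seeding trials determine the influence relation of a threshold social network when the weights are known, the thresholds are unknown, and a trial reveals only the final set of adopters. For every undirected graph on $n$ agents, with worst-case weights, the answer is $2^\kappa$ up to a factor polynomial in $n$. Here $\kappa$ is the largest number of internally disjoint paths of length at least two between two agents. For directed graphs, lower and upper bounds are given by a packing number and a covering number. If the weights are integers not exceeding $W$, then a number of trials polynomial in $n$ and $W$ suffices on planar graphs and on graphs of bounded genus or bounded treewidth.

## 1 Introduction

A company that wants to know how a product spreads can run a trial: it hands out free samples, waits, and records who ends up using the product. In this article we ask how many trials are needed before the result of every other trial can be predicted with certainty.

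We work in the threshold model of Granovetter [9]. Each agent has a non-negative influence on each other agent. An agent adopts the product once the total influence of the adopters reaches her threshold. Azimipour and Naumov [5] write $A\rhd B$ if free samples given to group $A$ eventually lead all of group $B$ to adopt. They fix the weighted graph of influences, called the *sociogram*, and axiomatize the properties of $\rhd$ that hold for all thresholds. Their system describes what is known before any trial is run. We study the cost of finding out the rest.

Consider, for example, five agents $a,b,r_1,r_2,r_3$. Agents $a$ and $b$ have influence 6 on each other. Agents $r_1,r_2,r_3$ adopt only if given a sample, and they have the following influences.

| | $r_1$ | $r_2$ | $r_3$ |
|---|---|---|---|
| on $a$ | 3 | 4 | 5 |
| on $b$ | 5 | 4 | 3 |

In network $N_0$ the thresholds of $(a,b)$ are $(3,3)$, so any free sample makes both agents adopt. In networks $N_1,N_2,N_3$ these thresholds are $(4,6)$, $(5,5)$, and $(6,4)$. Of the 32 possible trials, only one tells $N_i$ from $N_0$: a single sample given to $r_i$. In every other non-empty trial, one of $a$ and $b$ adopts and pulls the other along, and the result does not show who was first.

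The agents who adopt first are called *lighthouses* in [5]. If they could be observed, then binary search on each threshold would determine the influence relation of $n$ agents in $n^2$ trials. The example shows that two lighthouses can hide each other when they have common acquaintances.

Our main result is that, up to a polynomial factor, this accounts for the entire worst-case cost. Let $G$ be an undirected graph of acquaintances. Let $q(G)$ be the number of trials needed for the hardest choice of known weights on $G$, where the two directions of an edge may carry different weights. Let $\kappa$ be the largest number of internally disjoint paths of length at least two between two agents. We prove that
$$
\frac{2^\kappa}{4n}\;\le\; q(G)\;\le\;\binom n2\,2^\kappa+4n^3 .
$$
Thus, $O(n^3)$ trials suffice on trees and outerplanar graphs, whatever the degrees and weights. The planar graph $K_{2,n-2}$, on the other hand, needs exponentially many.

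The hard weights in this result are exponentially large integers. Our second result shows that on planar graphs they have to be: with integer weights at most $W$, the number of trials is $O(n^8W^3)$. Polynomial bounds also hold for bounded genus and bounded treewidth. Some restriction on the graph is necessary, because complete graphs need exponentially many trials even with unit weights. All our bounds count trials and make no claim about computation time.

Learning of threshold networks has been studied under other kinds of observation. Adiga et al. [1] infer thresholds on a known graph from queries that return one step of the dynamics. Choi [7] recovers thresholds on a known acyclic graph from noisy responses of individual agents. Chistikov et al. [6] learn an unknown graph from sampled steps. Lighthouses cannot hide each other in these settings. Narasimhan, Parkes, and Singer [14] allow observations of final outcomes only, but seek approximate prediction under a distribution of seed sets. Our trials are the closure queries of Arias, Balcázar, and Tîrnăucă [4], who learn Horn formulas with the additional help of equivalence queries. We know of no earlier characterization of the cost of exact identification from final outcomes alone.

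Several of our tools have predecessors. Lemma 1 is the standard adversary argument of Angluin [2]. Lemma 6 adapts the majority-vote method of Moshkov and Hegedűs, see [11]. Aracena, Richard, and Salinas [3] bound the number of fixed points of a monotone Boolean network by packing and covering cycles, and our links play a similar role. The rules in Section 7 are inspired by the closure conditions behind the Guigues–Duquenne basis [10]. Korhonen, Fomin, and Parviainen [12] use the parameter $\kappa$ for a different problem, the learning of Markov networks from independence tests.

Section 2 gives the definitions and Section 3 gives two examples. Section 4 collects facts about closed sets. Sections 5 and 6 prove the lower and the upper bound, both for directed graphs. Section 7 treats bounded integer weights, and Section 8 lists what remains open.

## 2 Networks and Trials

In this section we recall the model of [5] and define trial complexity. Throughout, $\mathcal A$ is a set of $n\ge2$ agents.

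**Definition 1.** A *sociogram* is a pair $S=(\mathcal A,w)$, where $w:\mathcal A^2\to[0,\infty)$. A *network* $N$ on $S$ is given by a threshold function $\theta_N:\mathcal A\to[0,\infty)$. The *pressure* of a set $A$ on an agent $x$ is $\|A\|_x=\sum_{y\in A}w(y,x)$.

Self-influence never affects diffusion, so we assume that $w(x,x)=0$.

**Definition 2.** The set of *lighthouses* of $A$ in network $N$ is
$$
L_N(A)=\{x\notin A\mid \|A\|_x\ge\theta_N(x)\}.
$$
Set $A$ is *$N$-closed* if $L_N(A)=\varnothing$. Set $A^*_N$ is obtained from $A$ by adding lighthouses until there are none. We write $N\vDash A\rhd B$ if $B\subseteq A^*_N$.

Since weights are non-negative, $A^*_N$ is the least $N$-closed superset of $A$. Two networks on $S$ are *equivalent* if they have the same relation $\rhd$ or, which is the same, the same closed sets.

**Definition 3.** A *trial* is a set $A\subseteq\mathcal A$, and its *outcome* in $N$ is $A^*_N$. A trial *separates* two networks if its outcomes in them differ. The *trial complexity* $q(S)$ is the least $q$ such that some deterministic adaptive strategy, knowing $S$, identifies every network on $S$ up to equivalence from the outcomes of at most $q$ trials.

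Each trial starts afresh with the same thresholds. By the soundness and completeness theorems of [5], a strategy can stop exactly when the outcomes, written as formulas, prove or refute every formula of that logical system.

**Definition 4.** Let $G$ be a loopless directed graph on $\mathcal A$. Sociogram $S$ is *based on* $G$ if $w(x,y)=0$ whenever $(x,y)$ is not an arc of $G$. Let $q(G)$ be the maximum of $q(S)$ over all such $S$.

An undirected graph is treated as a directed graph with both arcs for each edge.

**Definition 5.** A *link* for a set $H$ of agents is a non-empty set $K\subseteq\mathcal A\setminus H$ such that $G[K]$ is strongly connected and each agent of $H$ has an in-neighbour in $K$. A *mutual pair* consists of two distinct agents in the same strong component of $G$.

1. $\nu(G)$ is the largest number of pairwise disjoint links for one mutual pair.
2. $\tau(G)$ is the least number such that, for each mutual pair, some set of at most $\tau(G)$ agents meets all links for that pair.

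A single vertex counts as strongly connected. Both numbers are zero if there are no mutual pairs.

Suppose that $G$ is undirected. The interior of an $a$–$b$ path of length at least two is a link for $\{a,b\}$, and every link for $\{a,b\}$ contains such an interior. By Menger's theorem [13], the largest number of these paths with disjoint interiors equals the least size of a set meeting all the interiors. Hence,
$$
\nu(G)=\tau(G)=\kappa(G). \tag{1}
$$

## 3 Examples

In this section we give a simple upper bound and a simple lower bound. The upper bound is the one that Section 6 improves.

**Proposition 1.** *If all in-degrees of $G$ are at most $\Delta$, then $q(G)\le n2^\Delta$.*

*Proof.* For each agent $x$, try all subsets of her set of in-neighbours $I_x$. These outcomes determine the closed sets, because $F$ is $N$-closed if and only if $x\notin(F\cap I_x)^*_N$ for each $x\notin F$. ∎

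All our lower bounds use the next lemma.

**Lemma 1.** *Let $N,M_1,\dots,M_m$ be networks on $S$. If no $M_i$ is equivalent to $N$ and each trial separates $N$ from at most one $M_i$, then $q(S)\ge m$.*

*Proof.* If a strategy stops on $N$ after fewer than $m$ trials, then some $M_i$ produces the same outcomes. The strategy is wrong on $N$ or on $M_i$. ∎

**Proposition 2.** *If $w(x,y)=1$ for all $x\ne y$, then $q(S)\ge\binom n{\lfloor n/2\rfloor}$.*

*Proof.* Let $s=\lfloor n/2\rfloor$, and let all thresholds in $N$ be $s$. For each set $J$ of $s$ agents, let $M_J$ have threshold $s$ on $J$ and $s+1$ elsewhere.

In all these networks, sets of size less than $s$ are closed and sets of size greater than $s$ have outcome $\mathcal A$. Let $|A|=s$. Its outcome in $N$ is $\mathcal A$. If $A\ne J$, then in $M_J$ an agent of $J\setminus A$ adopts, after which everybody does. Finally, $J$ is $M_J$-closed. Thus, only trial $J$ separates $N$ from $M_J$, and Lemma 1 applies. ∎

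## 4 Properties of Closed Sets

In this section we prove three facts used in both upper bounds. Fix a sociogram $S$. We write $N\le M$ if $\theta_N(x)\le\theta_M(x)$ for all $x$. We write $N<M$ if, in addition, the two networks are not equivalent.

**Definition 6.** A *witness* for $N<M$ is a set that is $M$-closed but not $N$-closed. The lighthouses of a witness are always taken in $N$.

A witness, used as a trial, separates $N$ from $M$.

**Lemma 2.** *If $N\le M$, then each $N$-closed set is $M$-closed and $A^*_M\subseteq A^*_N$ for each $A$. If $N<M$, then a witness exists.*

*Proof.* The first claim holds because $L_M(F)\subseteq L_N(F)$. In particular, $A^*_N$ is an $M$-closed superset of $A$, which gives the second. Without a witness, the two networks would have the same closed sets. ∎

The next lemma is a form of the Lighthouse principle of [5].

**Lemma 3.** *Let $A$ be a witness for $N<M$. If $L_N(B)=L_N(A)$ and $\|B\|_x\le\|A\|_x$ for each $x\in L_N(A)$, then $B$ is also a witness for $N<M$.*

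*Proof.* Set $B$ has a lighthouse, so it is not $N$-closed. Let $x\notin B$. If $x\notin L_N(B)$, then $\|B\|_x<\theta_N(x)\le\theta_M(x)$. Otherwise $x\notin A$, and $\|B\|_x\le\|A\|_x<\theta_M(x)$. Therefore, $B$ is $M$-closed. ∎

**Lemma 4.** *There are at most $2^{n^2}$ pairwise inequivalent networks on $S$.*

*Proof.* The pressure on an agent takes at most $2^{n-1}$ values. Her threshold matters only through the number of these values that lie below it. This leaves at most $2^{n-1}+1\le2^n$ possibilities for each agent. ∎

## 5 Lower Bound

In this section we embed a larger version of the introductory example into any graph with many disjoint links.

**Lemma 5.** *Given disjoint links for a mutual pair $\{a,b\}$, there is a set $C\supseteq\{a,b\}$ such that $G[C]$ is strongly connected and $C$ meets at most two of the links.*

*Proof.* Follow a path from $a$ to $b$. If it enters one of the links, then abandon it at the first entry, move inside that link to an in-neighbour of $b$, and step to $b$. The resulting walk meets at most one link. Construct a walk from $b$ to $a$ in the same way, and let $C$ consist of the agents on the two walks. ∎

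**Theorem 1.** *For each directed graph $G$ on $n$ agents, $q(G)\ge2^{\nu(G)}/(4n)$.*

*Proof.* At least one trial is always needed, so we may assume that $t=\nu(G)-2\ge1$. By Lemma 5, there are a mutual pair $\{a,b\}$, a strongly connected set $C$ containing it, and disjoint links $K_1,\dots,K_t$ for this pair that avoid $C$.

Let $s=\lfloor t/2\rfloor$, $D=2^{t+1}$, and $E=2tD$. Choose the weights as follows.

1. Arcs inside $C$ have weight $E$, and arcs inside each $K_i$ have weight 1.
2. One arc from $K_i$ to $a$ has weight $D+2^i$, and one arc from $K_i$ to $b$ has weight $D-2^i$.
3. All other arcs have weight 0.

For $I\subseteq\{1,\dots,t\}$, let $\sigma(I)=\sum_{i\in I}2^i$. Function $\sigma$ is injective and $0\le\sigma(I)<D$.

We define a network $N$ and, for each $s$-element set $J\subseteq\{1,\dots,t\}$, a network $M_J$. All agents other than $a$ and $b$ have threshold 1, and
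$$
\theta_N(a)=sD,\quad\theta_N(b)=E,\qquad
\theta_{M_J}(a)=sD+\sigma(J)+1,\quad\theta_{M_J}(b)=sD-\sigma(J)+1 .
$$
All thresholds lie between 0 and $E$. Hence, one adopter in $C$ makes all of $C$ adopt, and the same is true for each $K_i$.

Consider a trial $A$, and let $I=\{i\mid A\cap K_i\ne\varnothing\}$. Its outcome is $A\cup\bigcup_{i\in I}K_i$, possibly together with $C$. Set $C$ is included exactly when $A$ meets $C$ or
$$
|I|D+\sigma(I)\ge\theta(a)\quad\text{or}\quad|I|D-\sigma(I)\ge\theta(b). \tag{2}
$$
In $N$, condition (2) fails if and only if $|I|<s$. In $M_J$, it fails if and only if
$$
|\sigma(I)-\sigma(J)|\le(s-|I|)D,
$$
that is, if and only if $|I|<s$ or $I=J$. Thus, $A$ separates $N$ from $M_J$ exactly when $A$ avoids $C$ and $I=J$. By Lemma 1,
$$
q(G)\ge\binom ts\ge\frac{2^t}{t+1}\ge\frac{2^{\nu(G)}}{4n}. \qquad ∎
$$

The zero weights are not essential. All weights and thresholds above are integers, so giving weight $1/n$ to each unused arc changes no outcome.

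## 6 Upper Bound

In this section we prove the upper bound, stated as Theorem 2. We first reduce identification to the task of separating one network from networks with higher thresholds. We then show that, after some preliminary trials, only witnesses with a single lighthouse matter.

### 6.1 Majority Network

**Lemma 6.** *Let $\mathcal P$ be a set of trials and let $T\ge n$ be an integer. Suppose that the following holds for each network $N$ on $S$ and each non-empty finite set $\mathcal M$ of networks $M>N$: if no trial in $\mathcal P$ separates $N$ from a member of $\mathcal M$, then some trial separates $N$ from at least $|\mathcal M|/T$ members of $\mathcal M$. Then*
$$
q(S)\le|\mathcal P|+4n^2T.
$$

*Proof.* First run all trials in $\mathcal P$. From then on, let $\mathcal V$ contain one network from each equivalence class consistent with the outcomes seen so far. Let $\delta=1/(4T)$.

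We claim that if $|\mathcal V|\ge2$, then there is a trial none of whose outcomes is shared by more than $(1-\delta)|\mathcal V|$ members of $\mathcal V$. The strategy runs such trials while it can. Since $2^{n^2}(1-\delta)^{4n^2T}<1$, by Lemma 4 it reaches $|\mathcal V|=1$ within $4n^2T$ of them.

Suppose that the claim fails. Then each trial $A$ has an outcome $c(A)$ shared by more than $(1-\delta)|\mathcal V|$ members. Define network $N$ by letting $\theta_N(x)$ be the largest number $y$ such that at least $(1-\delta)|\mathcal V|$ members $M$ have $\theta_M(x)\ge y$. The set $\mathcal V_0=\{M\in\mathcal V\mid N\le M\}$ satisfies
$$
|\mathcal V_0|\ge(1-n\delta)|\mathcal V|\ge\tfrac34|\mathcal V|.
$$

We show that $A^*_N=c(A)$ for each $A$. If $x\notin c(A)$, then more than $(1-\delta)|\mathcal V|$ members have $\theta_M(x)>\|c(A)\|_x$, so $\theta_N(x)>\|c(A)\|_x$. Thus, $c(A)$ is $N$-closed and $A^*_N\subseteq c(A)$. Conversely, some $M\in\mathcal V_0$ has outcome $c(A)$, because $\frac34+(1-\delta)>1$. Hence, $c(A)=A^*_M\subseteq A^*_N$ by Lemma 2.

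It follows that each trial separates $N$ from fewer than $\delta|\mathcal V|$ members of $\mathcal V$, and that the trials in $\mathcal P$ separate it from none. At most one member of $\mathcal V_0$ is equivalent to $N$. The others form a set $\mathcal M$ of size at least $\frac34|\mathcal V|-1\ge\frac14|\mathcal V|$. By the assumption of the lemma, some trial separates $N$ from at least $|\mathcal V|/(4T)=\delta|\mathcal V|$ of them, a contradiction. ∎

### 6.2 Minimal Witness

Let $S$ be based on $G$ and let $N<M$. Call a witness *local* if all its lighthouses lie in one strong component of $G$.

**Lemma 7.** *A local witness exists.*

*Proof.* Take a witness $A$. Choose $a\in L_N(A)$ such that each member of $L_N(A)$ that can reach $a$ lies in the strong component of $a$. This is possible because reachability partially orders the strong components.

Let $Y$ be the set of agents that can reach $a$, including $a$, and let $Q=A\cup(\mathcal A\setminus Y)$. An agent $x\notin Q$ belongs to $Y\setminus A$ and has all her in-neighbours in $Y$. Hence, $\|Q\|_x=\|A\|_x$. Therefore, $Q$ is $M$-closed and $L_N(Q)=L_N(A)\cap Y$. This set contains $a$ and lies in the strong component of $a$. ∎

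**Lemma 8.** *Let $Q$ be an inclusion-minimal local witness, and let $a$ and $b$ be distinct lighthouses of $Q$. If a set $Z$ meets all links for $\{a,b\}$, then trial $Q\cap Z$ separates $N$ from $M$.*

*Proof.* Suppose that this trial has the same outcome $F$ in both networks. Then $F\subseteq Q$ because $Q$ is $M$-closed, and $F\ne Q$ because $F$ is $N$-closed. Let $K$ be a strong component of $G[Q\setminus F]$ that receives no arc from the rest of $Q\setminus F$. Let $R=Q\setminus K$.

If $x\in K$, then all in-neighbours of $x$ in $R$ belong to $F$, so
$$
\|R\|_x\le\|F\|_x<\theta_N(x)\le\theta_M(x).
$$
If $x\notin Q$, then $\|R\|_x\le\|Q\|_x<\theta_M(x)$. Thus, $R$ is $M$-closed and $L_N(R)\subseteq L_N(Q)$. By the minimality of $Q$, set $L_N(R)$ is empty.

In particular, $\|R\|_a<\theta_N(a)\le\|Q\|_a$, so $a$ has an in-neighbour in $K$. The same holds for $b$. Hence, $K$ is a link for $\{a,b\}$. However, $K$ avoids $Z$ because $Q\cap Z\subseteq F$. This contradicts the choice of $Z$. ∎

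### 6.3 Main Result

**Theorem 2.** *For each directed graph $G$ on $n$ agents, $q(G)\le\binom n2 2^{\tau(G)}+4n^3$.*

*Proof.* Let $S$ be based on $G$. For each mutual pair, choose a set of at most $\tau(G)$ agents that meets all its links. Let $\mathcal P$ consist of all subsets of the chosen sets. We verify the assumption of Lemma 6 with $T=n$.

Suppose that no trial in $\mathcal P$ separates $N$ from a member of $\mathcal M$. By Lemmas 7 and 8, each $M\in\mathcal M$ has a witness $Q_M$ with exactly one lighthouse. For at least $|\mathcal M|/n$ members, this lighthouse is the same agent $a$. Among their witnesses, take one with the least pressure on $a$. By Lemma 3, it is a witness for all of these members, and so it separates them from $N$. ∎

Theorems 1 and 2, together with equality (1), give the main result.

**Theorem 3.** *For each undirected graph $G$ on $n$ agents,*
$$
\frac{2^{\kappa(G)}}{4n}\le q(G)\le\binom n2 2^{\kappa(G)}+4n^3 .
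$$
*In particular, $q(G)$ is polynomially bounded on a class of undirected graphs if and only if $\kappa(G)=O(\log n)$ on this class.*

Forests have $\kappa\le1$, outerplanar graphs have $\kappa\le2$, and acyclic directed graphs have $\tau=0$. On all of them $O(n^3)$ trials suffice for arbitrary non-negative real weights.

## 7 Bounded Weights

In this section we show that small integer weights make many more graphs easy. With such weights, Lemma 3 disposes of all witnesses that have few lighthouses. From the remaining witnesses we obtain either a useful trial or three disjoint links for one set of agents.

### 7.1 Preliminaries

**Definition 7.** Let $k\ge1$ and $z\ge0$ be integers. An undirected graph is *$(k,z)$-thin* if for each set $H$ of $k$ agents there is a set $Z_H$ of at most $z$ agents such that no three pairwise disjoint links for $H$ all avoid $Z_H$.

Fix a $(k,z)$-thin graph $G$, the sets $Z_H$, and a sociogram $S$ based on $G$. Let $\Gamma(x)$ be the set of neighbours of $x$.

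**Definition 8.** A *rule* is a pair $(P,x)$ with $P\subseteq\Gamma(x)$. A set $U$ *obeys* this rule if $P\subseteq U$ implies $x\in U$. For a set $\Sigma$ of rules, $\Sigma(A)$ is the least superset of $A$ that obeys all rules in $\Sigma$.

**Lemma 9.** *If $U$ and $U'$ obey $\Sigma$ and $K$ is a connected component of $G[U\setminus U']$, then $U\setminus K$ obeys $\Sigma$.*

*Proof.* Let $(P,x)\in\Sigma$ and $P\subseteq U\setminus K$. Then $x\in U$. Suppose that $x\in K$. All neighbours of $x$ in $U\setminus K$ belong to $U'$, so $P\subseteq U'$. Hence, $x\in U'$, which contradicts $x\in K$. ∎

### 7.2 Chain of Lighthouses

Let $N<M$. Choose a witness $Q$ that is inclusion-minimal among all witnesses, and a lighthouse $a$ of $Q$. Call a set $P$ *large* if $a\in P^*_N$.

**Definition 9.** Given agents $x_1,\dots,x_i$, let $\Sigma_i$ consist of all rules $(P,x)$ such that

1. $\|P\|_x\ge\theta_N(x)$ and $P$ is not large, or
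2. $\|P\|_x\ge\theta_M(x)$ and $x\in\{x_1,\dots,x_i\}$.

Once $a$ and $x_1,\dots,x_i$ are given, these rules depend on only $i$ thresholds of $M$.

**Lemma 10.** *Set $Q$ obeys $\Sigma_i$.*

*Proof.* It obeys the rules of the second kind because it is $M$-closed. Let $(P,x)$ be a rule of the first kind with $P\subseteq Q$, and let $F=P^*_M$. Then $F\subseteq Q$, and $F\subseteq P^*_N$ by Lemma 2.

If $F=Q$, then $a\in Q^*_N\subseteq P^*_N$, although $P$ is not large. Thus, $F$ is a proper $M$-closed subset of $Q$. By the minimality of $Q$, it is $N$-closed. Since $\|F\|_x\ge\|P\|_x\ge\theta_N(x)$, we get $x\in F\subseteq Q$. ∎

**Lemma 11.** *At least one of the following holds.*

1. *Some witness for $N<M$ has fewer than $k$ lighthouses.*
2. *There are distinct agents $x_1=a,x_2,\dots,x_k$ and large sets $B_i\subseteq Q\cap\Gamma(x_i)$ such that $B_{i+1}\subseteq\Sigma_i(B_i)$ for each $i<k$.*

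*Proof.* Set $B_1=Q\cap\Gamma(a)$ is large because $a$ is a lighthouse of $Q$. Suppose that the sequence has been built up to some $i<k$, and let $A=\Sigma_i(B_i)$. By Lemma 10, $A\subseteq Q$. Thus, $A$ contains the large set $B_i$ but not the agent $a$, so it is not $N$-closed.

*Case I:* $L_N(A)\subseteq\{x_1,\dots,x_i\}$. Set $L_M(A)$ is contained in $L_N(A)$. By the rules of the second kind, it contains none of $x_1,\dots,x_i$. Hence, it is empty, and $A$ is a witness with at most $i<k$ lighthouses.

*Case II:* there is an agent $x_{i+1}\in L_N(A)\setminus\{x_1,\dots,x_i\}$. Let $B_{i+1}=A\cap\Gamma(x_{i+1})$. This set is large, since otherwise $(B_{i+1},x_{i+1})$ would be a rule of the first kind that $A$ does not obey. The sequence has thus been extended. ∎

### 7.3 Polynomial Bound

**Theorem 4.** *If $S$ is based on a $(k,z)$-thin undirected graph and all its weights are in $\{0,1,\dots,W\}$, where $W\ge1$, then*
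$$
q(S)\le2^{z+4}\,n^2\,(4n^2W)^k .
$$

*Proof.* We verify the assumption of Lemma 6 with $\mathcal P=\varnothing$ and $T=2^{z+2}(4n^2W)^k$. Given $N$ and $\mathcal M$, apply Lemma 11 to each $M\in\mathcal M$ and assign a label to $M$ as follows. Note that all pressures are integers smaller than $nW$.

If the first alternative holds, then choose a witness with fewer than $k$ lighthouses. The label is the set of these lighthouses together with the pressures of the witness on them. There are at most $(n^2W)^k$ labels of this first type.

Otherwise, write $Q^M$ and $B^M_i$ for the sets in the second alternative. Let $H=\{x_1,\dots,x_k\}$ and $U^M=\Sigma_k(B^M_1)$. The label consists of

1. the sequence $x_1,\dots,x_k$,
2. the numbers $\min(\lceil\theta_M(x_i)\rceil,nW)$ for $i\le k$,
3. the set $U^M\cap(H\cup Z_H)$.

There are at most $n^k(2nW)^k2^{k+z}=2^z(4n^2W)^k$ labels of this second type.

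Altogether there are at most $T/2$ labels. It therefore suffices to show that, for each class $\mathcal C$ of networks with the same label, one trial separates $N$ from at least half of $\mathcal C$. For a label of the first type, Lemma 3 shows that the chosen witness of any member separates $N$ from all of $\mathcal C$.

Consider a label of the second type. All members of $\mathcal C$ have the same agent $a=x_1$, the same set $H$, and the same set of rules $\Sigma=\Sigma_k$. Since $\Sigma_i\subseteq\Sigma$, Lemmas 10 and 11 give
$$
B^M_k\subseteq\Sigma(B^M_i)\subseteq U^M\subseteq Q^M\quad\text{for each } i\le k. \tag{3}
$$
For $M,M'\in\mathcal C$, draw an arrow $M\to M'$ if $B^M_k\not\subseteq U^{M'}$.

We claim that if $M\to M'$, then $U^M\setminus U^{M'}$ contains a link for $H$ that avoids $Z_H$. Let $K$ be a component of $G[U^M\setminus U^{M'}]$ that meets $B^M_k$. By the third part of the label, $K$ avoids $H\cup Z_H$. By Lemma 9, set $U^M\setminus K$ obeys $\Sigma$. If $K$ missed some $B^M_i$, then (3) would give $B^M_k\subseteq\Sigma(B^M_i)\subseteq U^M\setminus K$, contrary to the choice of $K$. Thus, $K$ meets each set $B^M_i\subseteq\Gamma(x_i)$, which proves the claim.

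For any three members, the sets
$$
U^{M_1}\setminus U^{M_2},\qquad U^{M_2}\setminus U^{M_3},\qquad U^{M_3}\setminus U^{M_1}
$$
are pairwise disjoint. Since $G$ is $(k,z)$-thin, there is no cycle $M_1\to M_2\to M_3\to M_1$.

Suppose that every member sends arrows to more than half of $\mathcal C$. By counting arrows, some member $M_1$ receives arrows from more than half of $\mathcal C$. Take $M_2$ with $M_1\to M_2$. The targets of $M_2$ and the sources of arrows into $M_1$ must overlap, which produces such a cycle.

Hence, some member $M$ satisfies $B^M_k\subseteq U^{M'}\subseteq Q^{M'}$ for at least half of all $M'\in\mathcal C$. The outcome of trial $B^M_k$ in $N$ contains $a$, because this set is large. Its outcome in each such $M'$ lies inside the $M'$-closed set $Q^{M'}$, which does not contain $a$. Therefore, this trial separates $N$ from at least half of $\mathcal C$. ∎

**Corollary 1.** *Let $S$ have weights in $\{0,1,\dots,W\}$, where $W\ge1$, and be based on an undirected graph $G$.*

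1. *If $G$ is planar, then $q(S)=O(n^8W^3)$.*
2. *If $G$ has Euler genus $g$, then $q(S)\le(nW)^{O(g+1)}$.*
3. *If $G$ has treewidth $d$, then $q(S)\le(nW)^{O(d+1)}$.*

*Proof.* Contracting three disjoint links for a set of $k$ agents produces a $K_{3,k}$ minor. By Euler's formula, if $K_{3,k}$ embeds in a surface of Euler genus $g$, then $3k\le2(k+1+g)$. Thus, graphs of Euler genus $g$ are $(2g+3,0)$-thin. This proves the first two claims.

For the third claim, we use two standard facts about tree decompositions [8]. Vertices that pairwise share bags all lie in one bag, and the intersection of two adjacent bags separates the two sides of the decomposition. Take a decomposition with bags of size at most $d+1$. Any set $H$ of $d+2$ agents has two members that share no bag. Take two adjacent bags on the path between the subtrees of these members. Their intersection contains neither member and separates one from the other, so it meets every link for $H$. Hence, $G$ is $(d+2,d+1)$-thin. ∎

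The exponent in the third claim has the right order of growth.

**Proposition 3.** *For each fixed $r\ge1$, there are arbitrarily large sociograms, based on graphs of treewidth at most $2r$ and with integer weights at most $W$, such that $q(S)\ge(nW)^{r-o(1)}$.*

*Proof.* Let $t=r\ell$, $s=\lfloor t/2\rfloor$, $D=2^{\ell+1}$, and $W=2tD$. Take $2r$ hubs $a_1,b_1,\dots,a_r,b_r$ with influence $W$ on each other. Add $t$ agents $(j,i)$, where $1\le j\le r$ and $1\le i\le\ell$, who have threshold 1 and are influenced by nobody. Agent $(j,i)$ has influence $D+2^i$ on $a_j$, influence $D-2^i$ on $b_j$, and influence $D$ on each other hub. Every edge meets a hub, so the treewidth is at most $2r$.

In network $N$, hub $a_1$ has threshold $sD$ and the other hubs have threshold $W$. For each set $J$ of $s$ non-hubs, network $M_J$ gives each hub $h$ the threshold $\|J\|_h+1$. In all these networks, the hubs adopt all together or not at all.

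A set $I$ of non-hubs is $N$-closed if and only if $|I|<s$. The calculation in Theorem 1, applied to each pair $a_j,b_j$, shows that $I$ is $M_J$-closed if and only if $|I|<s$ or $I=J$. By Lemma 1, $q(S)\ge2^{r\ell}/(r\ell+1)$. Finally, $nW=2^{\ell+o(\ell)}$ as $\ell$ grows. ∎

## 8 Conclusion

We have determined, up to a polynomial factor, the number of trials needed to identify the influence relation on each undirected graph under worst-case known weights. This number is governed by the connectivity between pairs of agents. For polynomially bounded integer weights, it is polynomial on graphs of bounded genus or bounded treewidth, and it can be exponential on complete graphs.

Two questions remain open. For directed graphs, Theorems 1 and 2 place $\log_2q(G)$ between $\nu(G)$ and $\tau(G)$, up to an additive $O(\log n)$. Equality (1) is not available there, and we do not know the correct value. For bounded weights, we do not know whether Corollary 1 extends to every class that excludes a fixed minor. The proof of Theorem 4 obtains three disjoint links from a cycle of three networks, and longer cycles do not guarantee more.
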